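\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}
\usepackage[parfill]{parskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\AIC}{AIC}
\DeclareMathOperator{\df}{df}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Fused Density Estimation:\\ Degrees of Freedom and Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fused density estimator of Bassett and Sharpnack is a histogram whose bins are chosen by total variation penalized maximum likelihood. We ask how many degrees of freedom it has. On an interval, the answer is the expected number of bins plus half the expected total variation of the fitted log-density, up to an error that is bounded uniformly in the sample size and the penalty. This follows from an exact finite-sample identity. The second term cannot be dropped. For every density of log-bounded variation on every geometric network, AIC based on the bin count alone runs to the smallest admissible penalty, and its Kullback--Leibler loss tends to $1-\gamma\approx0.42$, where $\gamma$ is Euler's constant. With the second term included, AIC tracks the loss along the entire solution path. It then satisfies an oracle inequality with leading constant $1+\epsilon$ and remainder of order $(\log n)^3/(\epsilon n)$.
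\end{abstract}

\section{Introduction}

Few rules in statistics are as convenient as Akaike's \cite{akaike}: each fitted parameter inflates the log-likelihood by about one. For a histogram with prescribed bins, the rule says to count the bins. It is less clear what to count when the data also choose the bins. The search over breakpoints has a cost of its own, and penalties for irregular histograms usually charge an extra logarithmic factor for it \cite{rmg}.

The fused density estimator (FDE) of Bassett and Sharpnack \cite{bs} chooses its bins through a total variation penalty, on an interval or on a network such as a road system. Its authors suggest that the penalty can be tuned by an information criterion, with the number of constant regions as the degrees of freedom, by analogy with Gaussian regression \cite[Section 2.2]{bs}. In this paper we ask whether the analogy is correct.

In Gaussian regression, Stein's lemma \cite{stein} shows that the number of pieces is unbiased for the degrees of freedom of isotonic regression \cite{mw} and of the fused lasso \cite{tt}. Related information criteria for other exponential families have been justified asymptotically \cite{nk,mm}. The closest of these, \cite{mm}, counts fused pieces, and its bias is shown to vanish as the number of observations per coordinate grows. The FDE has one coordinate for each gap between observations, and these coordinates move with the sample, so no such approximation applies. We are not aware of an earlier degrees of freedom formula for it.

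\noindent{\bf Contribution 1.} We give an exact expression for the degrees of freedom of the univariate FDE, valid for every sample size and every admissible penalty. Up to a bounded error, it is the expectation of the number of bins plus half the total variation of the fitted log-density.

Total variation penalized density estimates have been tuned by a criterion derived from a universal threshold \cite{sardy} and by cross-validation \cite{bs,hal}. The general theory of likelihood cross-validation \cite{vdl} compares the selected estimate with the best of finitely many bounded candidates fitted to a training subsample. The $n^{-2/3}$ rate in \cite{bs} uses a penalty that depends on the unknown density.

\noindent{\bf Contribution 2.} On any connected geometric network, we show that the formula remains accurate with high probability, simultaneously for all penalties. The resulting corrected AIC matches the best FDE on the full path, with leading constant arbitrarily close to one.

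The correction is largest just above the threshold $\lambda=1/(2n)$, below which the FDE does not exist. There the FDE is the derivative of a taut string \cite{mvdg,dk} in a tube about one observation wide. Taut strings in tubes of fixed width have been studied for Brownian motion \cite{ls,schertzer}, but here the discreteness of the sample determines the answer.

\noindent{\bf Contribution 3.} We compute the limiting loss near the threshold. We deduce that AIC based on the bin count alone is inconsistent, whatever the density, as soon as the candidate penalties extend down to $0.6/n$.

\subsection{Problem Statement}

Let $G$ be a connected geometric network, that is, a finite set $E$ of compact intervals glued together at nodes. We write $|A|$ for the length of $A\subset G$, and $\TV(g)$ for the sum over the edges of the total variation of $g$. We observe $n\ge2$ independent points $x_1,\dots,x_n$ from a law $P$ with density $f_0=e^{g_0}$, and we write $P(g)=\int g\,dP$. Our only standing assumption is that $g_0$ has bounded variation. Put
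$$V=\TV(g_0),\qquad \omega=\sup g_0-\inf g_0\le V.$$

For $\lambda>1/(2n)$, the FDE is $\hat f_\lambda=e^{\hat g}$, where $\hat g$ minimizes
$$-\frac1n\sum_i g(x_i)+\lambda\TV(g)\quad\text{subject to}\quad\int e^g\,dx=1.$$
Throughout we set
$$a=n\lambda,\qquad b=n\lambda-\tfrac12>0.$$
The observations and nodes cut $G$ into open \emph{segments}. We use the following description of the FDE, from \cite[Section 2.1 and Theorem 2.4]{bs}. Almost surely, $\hat f_\lambda$ is constant on each segment, and its values $z_I$ on segments and $z_v$ at nodes minimize
\begin{equation}\label{qp}
\frac n2\sum_I|I|z_I^2-\sum_i\frac{z(x_i-)+z(x_i+)}2+b\sum_i|z(x_i+)-z(x_i-)|+a\sum_{v\sim I}|z_v-z_I|.
\end{equation}
The last sum is over incidences of nodes and segments. At an observation, $\hat f_\lambda$ equals the larger of its two one-sided limits.

A \emph{bin} is a maximal connected set of positive length on which $\hat f_\lambda$ is constant. Let $K$ be the number of bins, and let
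$$T=\sum_i|\hat g(x_i+)-\hat g(x_i-)|.$$
On an interval, $T=\TV(\hat g)$. We measure loss by
$$R(\lambda)=n\KL(f_0,\hat f_\lambda)=nP(g_0-\hat g).$$
The \emph{degrees of freedom} are the expected optimism of the log-likelihood \cite{akaike,efron},
$$\df(\lambda)=\E\Big[\sum_i\hat g(x_i)-nP(\hat g)\Big].$$
We compare the criterion suggested in \cite{bs} with a corrected version:
$$\AIC(\lambda)=-\sum_i\hat g(x_i)+K,\qquad \AIC^*(\lambda)=-\sum_i\hat g(x_i)+K+\frac T2.$$
Since infima over $\lambda$ need not be attained, a \emph{minimizer} of a criterion means any point within $1$ of the infimum. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\section{Degrees of Freedom}\label{sec:df}

In this section we work on an interval $[0,\ell]$ and list the observations in increasing order. The main result is the following.

\begin{theorem}[Informal]
Uniformly in $n$ and $\lambda$, $\ \df(\lambda)=\E[K+\frac12\TV(\hat g)]+O(1)$.
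\end{theorem}

The two terms have different origins. Write $\bar g(x_i)=\frac12(\hat g(x_i-)+\hat g(x_i+))$. Since $\hat g(x_i)$ is the larger of the two limits,
\begin{equation}\label{mid}
\sum_i\hat g(x_i)=\sum_i\bar g(x_i)+\frac T2.
\end{equation}
Thus $T/2$ is what the FDE gains by placing its jumps on observations and taking the higher side. The substance of the theorem is that the remaining optimism is one per bin, even when the bins contain only one or two observations. Theorem \ref{thm:df} is the precise statement. It rests on a structural lemma and a change of variables.

\subsection{An Exact Identity for Histogram Rules}

Fix $N\ge1$ and let $\Delta=\{0<x_1<\dots<x_N<\ell\}$. We identify a vector $(z_0,\dots,z_N)$ with the step function $z$ taking these values on the $N+1$ segments.

A \emph{regular rule} is a locally Lipschitz map $x\mapsto z$ from $\Delta$ into a compact subset of $(0,\infty)^{N+1}$ with the following property. Up to a null set, $\Delta$ is a disjoint union of open sets. On each of them the segments are grouped in a fixed way into consecutive blocks $B_1,\dots,B_k$, the function $z$ is constant on each block, and each block $B_j$ is of one of two types:
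\begin{itemize}
\item its area $\int_{B_j}z\,dx$ does not depend on the sample, in which case we set $\kappa_j=1$;
\item its height does not depend on the sample, in which case we set $\kappa_j=0$.
\end{itemize}

Our regular rules come from taut strings. For $\theta=(b,\alpha,\beta)\in[0,\infty)\times\mathbb R^2$, let $S_\theta$ minimize $\int_0^\ell(S')^2$ subject to
$$S(0)=\alpha,\qquad S(\ell)=\beta,\qquad |S(x_i)-(i-\tfrac12)|\le b\quad(1\le i\le N).$$
It is the unique feasible function that is linear on segments, bends upward only where $S(x_i)=i-\frac12+b$, and bends downward only where $S(x_i)=i-\frac12-b$. Part (i) below is the familiar link between taut strings and total variation penalties \cite{mvdg,dk}.

\begin{lemma}[Taut Strings]\label{lem:string}\leavevmode
\begin{enumerate}
\item[(i)] On an edge of $G$ containing $N\ge1$ observations, $n\hat f_\lambda=S_\theta'$ for some $\theta=(b,\alpha,\beta)$ with $|\alpha|\le a$ and $|\beta-N|\le a$. If $G$ is an interval, then $\theta=(b,0,n)$.
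\item[(ii)] For fixed $\theta$, truncating $S_\theta'/n$ to a fixed compact subinterval of $(0,\infty)$ gives a regular rule. Its blocks are the linear pieces of $S_\theta$, and $\kappa_j=1$ on the pieces that are not truncated.
\item[(iii)] $\|S_\theta-S_{\theta'}\|_\infty\le\|\theta-\theta'\|_\infty$. If $b'-b=\|\theta-\theta'\|_\infty$, then every bend of $S_{\theta'}$ is a bend of $S_\theta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Change of Variables]\label{lem:cov}
Let $\log f_0$ have bounded variation and oscillation at most $\omega$ on $(0,\ell)$. Let $x\in\Delta$ be an ordered sample from the law $Q$ with density proportional to $f_0$, and let $z$ be a regular rule. Fix $|t|\le e^{-2\omega}/2$. Let $\rho_j^+$ and $\rho_j^-$ be the Lebesgue average of $f_0^{1-t}$ over $B_j$, divided by the value of $f_0^{1-t}$ at the right and left endpoint of $B_j$ respectively. Then
$$Z_t=\frac{\prod_{i=0}^Nz_i^t\ \prod_{i=1}^Nf_0(x_i)^{-t}}{\{Q(z^tf_0^{-t})\}^{N+1}}\ \sum_{\nu=1}^kQ(f_0^{-t}\one_{B_\nu})\prod_{j<\nu}(1-t\kappa_j\rho_j^+)\prod_{j>\nu}(1-t\kappa_j\rho_j^-)$$
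is positive, and $\E Z_t=1$.
\end{lemma}

For the uniform law on $[0,1]$, with all $\kappa_j=1$, the lemma reads
$$\E\Big[(1-t)^{k-1}\,\prod_iz_i^t\Big/\Big(\int z^t\,dx\Big)^{N+1}\Big]=1.$$
The proof moves the sample by stretching the interval with the weight $(z/f_0)^t$, and the number of blocks appears in the Jacobian. The idea of perturbing a sample by a function of itself, and using the degree of the resulting map, comes from Gaussian analysis \cite{ramer,uz}. Under uniformity, the derivative at $t=0$ is a Dirichlet version of Hudson's identity for gamma variables \cite{hudson}. What makes the method work for a general $f_0$ is that the Jacobian is essentially bidiagonal, so its determinant is an explicit sum of positive terms.

\subsection{The Univariate Formula}

Let $F_0$ be the distribution function of $P$. For a jump point $\tau$ of $\hat f_\lambda$, let $f_\tau^-$ and $f_\tau^+$ be the averages of $f_0$ over the bins to the left and right of $\tau$.

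\begin{theorem}\label{thm:df}
Let $G=[0,\ell]$ and $\lambda>1/(2n)$. Then
\begin{equation}\label{exact}
\df(\lambda)=\E\left[\sum_\tau\frac{(1-F_0(\tau))f_\tau^-+F_0(\tau)f_\tau^+}{f_0(\tau)}+\frac{\TV(\hat g)}2+P(\hat g)-\frac{\hat g(0)+\hat g(\ell)}2\right].
\end{equation}
The sum over $\tau$ equals $K-1$ when $f_0$ is uniform. In general it lies between $K-1-V$ and $K-1+Ve^\omega$ almost surely. Moreover,
$$\Big|\df(\lambda)-\E\big[K+\tfrac12\TV(\hat g)\big]\Big|\le C(1+Ve^{\omega}).$$
\end{theorem}

\begin{proof}
Differentiate Lemma \ref{lem:cov} at $t=0$. The details are in Appendix \ref{app:df}.
\end{proof}

\section{Statistical Guarantees}\label{sec:oracle}

A formula for an expectation does not justify minimizing over $\lambda$. In this section we show that $\AIC^*$ is close to the realized loss for all $\lambda$ at once, up to an additive term that is free of $\lambda$. In the Gaussian model, the corresponding fluctuations are studied in \cite{bz}.

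\subsection{Uniform Accuracy on Geometric Networks}

For $\delta\in(0,1)$, put
$$m=|E|+V,\qquad L=\omega+\log(2nm/\delta).$$

\begin{theorem}\label{thm:unif}
Let $G$ be any connected geometric network, and let $\epsilon\in(0,1]$. With probability at least $1-\delta$, the following hold for all $\lambda>1/(2n)$:
\begin{align}
\Big|\AIC^*(\lambda)+\sum_ig_0(x_i)-R(\lambda)\Big|&\le\epsilon R(\lambda)+CmL^3/\epsilon,\label{unif}\\
K&\le CL^2R(\lambda)+CmL^3/\epsilon.\label{Kbound}
\end{align}
\end{theorem}

The bounds do not depend on the edge lengths or on how the edges are joined.

\emph{Proof Sketch} (complete proof in Appendix \ref{app:oracle}). On each edge the FDE belongs to the three-parameter family $S_\theta'/n$. For fixed $\theta$, Markov's inequality for $Z_t$ and $Z_{-t}$ shows that the optimism is close to the number of pieces. That number is discontinuous in $\theta$, but Lemma \ref{lem:string}(iii) traps it between its values at two nearby points of a fine grid. The resulting error involves $K$ as well as $R$, and a separate argument bounds $K$ by $R$.

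\subsection{Oracle Inequality and Rates}

\begin{corollary}\label{cor:oracle}
Let $\hat\lambda$ minimize $\AIC^*$ over a set $\Lambda\subset(1/(2n),\infty)$, which may depend on the data. For $\epsilon\in(0,1]$, with probability at least $1-\delta$,
$$\KL(f_0,\hat f_{\hat\lambda})\le(1+\epsilon)\inf_{\lambda\in\Lambda}\KL(f_0,\hat f_\lambda)+\frac{CmL^3}{\epsilon n}.$$
Suppose further that $\Lambda=(1/(2n),\infty)$, and that $G$ and $f_0$ are fixed as $n\to\infty$. Then:
\begin{enumerate}
\item[(i)] $\KL(f_0,\hat f_{\hat\lambda})=O_P(n^{-2/3})$.
\item[(ii)] If $f_0$ has a continuous nonzero derivative on some interval, then $R(\hat\lambda)/\inf_\lambda R(\lambda)\to1$ in probability.
\end{enumerate}
\end{corollary}

Evaluating $\AIC^*$ requires one solution of \eqref{qp} for each candidate penalty, with no sample splitting and no constant to calibrate.

\section{The Uncorrected Criterion}\label{sec:aic}

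In this section $G$ and $f_0$ are fixed and $n\to\infty$. We parametrize small penalties by $d=2b=2n\lambda-1$. For $d\in[0,1]$, define
\begin{align*}
\cK(d)&=1-\gamma-\log(1+d)+\sum_{k\ge1}(k-1)!\Big(\frac d{k+1+d}\Big)^k,\\
\cH(d)&=\gamma-1+\log(2+d)-\sum_{k\ge1}(k+1)(k-1)!\Big(\frac d{k+2+d}\Big)^k,
\end{align*}
and $\cT=\cK+\cH$.

\begin{proposition}\label{prop:limit}
For every $d_1<1$, uniformly over $0<d\le d_1$,
$$\KL(f_0,\hat f_\lambda)=\cK(d)+o_P(1),\qquad \frac T{2n}=\cT(d)+o_P(1).$$
\end{proposition}

The limits depend on neither $G$ nor $f_0$. By Theorem \ref{thm:unif}, the uncorrected criterion estimates the loss $\cK(d)$ by $-\cH(d)$. As Table \ref{tab} shows, this estimate has the wrong sign and moves in the wrong direction.

\begin{table}[ht]
\centering
\caption{Limits near the threshold, computed from the series above.}\label{tab}
\begin{tabular}{lrrrr}
\toprule
$n\lambda$&$0.5$&$0.6$&$0.75$&$0.9$\\
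\midrule
Loss, and its estimate by $\AIC^*$&$0.42$&$0.34$&$0.24$&$0.18$\\
Its estimate by $\AIC$&$-0.27$&$-0.23$&$-0.16$&$-0.07$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:fail}
Let $\Lambda_n\subset(1/(2n),\infty)$ satisfy $n\inf\Lambda_n\to a_0\in[0.5,0.6]$, and let $\tilde\lambda$ minimize $\AIC$ over $\Lambda_n$. Then, in probability,
$$n\tilde\lambda\to a_0,\qquad\KL(f_0,\hat f_{\tilde\lambda})\to\cK(2a_0-1)>0.33.$$
If all admissible penalties are candidates, the limit is $1-\gamma$.
\end{theorem}

For comparison, the univariate timing experiments in \cite{bs} use a range of penalties that starts at $n\lambda=0.6$.

\emph{Remark.} The failure is due to small penalties only. Comparing the objective at $\hat g$ and at $g_0$, and using \eqref{mid}, gives $bT\le\sum_i(\bar g-g_0)(x_i)+aV$. By Theorem \ref{thm:unif} with $\epsilon=1$, the right side is at most $CL^2R+CmL^3+aV$. Hence $T\le C\epsilon R+CmL$ whenever $b\ge L^2/\epsilon$. On that range the uncorrected criterion also satisfies \eqref{unif}, with $C\epsilon R$ in place of $\epsilon R$.

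\appendix
\section{Appendix: Proofs}

Almost surely the observations are distinct, avoid the nodes, and are continuity points of $f_0$. We assume this throughout. We write $\Psi(y)=e^y-1-y$, and $v_B$ for the variation of $g_0$ on the interior of an interval $B$.

\subsection{Proofs from Section \ref{sec:df}}\label{app:df}

\emph{Proof of Lemma \ref{lem:string}.}

(i) Let $I_0,\dots,I_N$ be the segments of the edge. The optimality conditions for \eqref{qp} provide $\sigma_0,\dots,\sigma_{N+1}\in[-1,1]$, attached to the initial node, the observations and the final node. Each equals the sign of the jump of $z$ at its point when that jump is nonzero. Set
$$S(0)=a\sigma_0,\qquad S(x_i)=i-\tfrac12+b\sigma_i,\qquad S(\ell)=N+a\sigma_{N+1},$$
and interpolate linearly. Stationarity in $z_i$ says precisely that $n|I_i|z_i$ is the increment of $S$ over $I_i$. In particular,
\begin{equation}\label{kkt}
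n|I_i|z_i=1+b(\sigma_{i+1}-\sigma_i),\qquad1\le i<N.
\end{equation}
So $S$ is feasible and bends as required. On an interval, stationarity in the two node values gives $\sigma_0=\sigma_{N+1}=0$.

(ii) The vector $(S_\theta(x_i))_i$ minimizes a strictly convex function, depending continuously on $x$, over a fixed compact set. It is therefore continuous in $x$. For $\sigma\in\{-1,0,1\}^N$, let $S^\sigma$ be the polygon through the two endpoints and the points $(x_i,i-\frac12+b\sigma_i)$ with $\sigma_i\ne0$. Then $S_\theta=S^\sigma$ when $\sigma$ is the pattern of bends of $S_\theta$.

The slopes of all the $S^\sigma/n$, together with the two truncation levels, form a finite family of rational functions that are smooth on $\Delta$. Each slope of $S_\theta/n$ is a continuous selection from this family, and so is locally Lipschitz. Remove the closed null set on which two members of the family agree without agreeing identically. On each remaining component, continuity forces each slope to follow a single member. The pattern $\sigma$ and the set of truncated pieces are thus fixed on the component. The increments of $S^\sigma$ over its pieces do not depend on $x$, which proves the claim.

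(iii) Let $D=S_\theta-S_{\theta'}$ and $r=\|\theta-\theta'\|_\infty$. If $\max D>r$, then the leftmost maximizer is an observation at which $D$ bends downward. There, either $S_\theta$ bends downward, giving $D\le b'-b$, or $S_{\theta'}$ bends upward, giving $D\le b-b'$. Both contradict $D>r$. By symmetry, $|D|\le r$.

Now suppose that $b'-b=r$ and that $S_{\theta'}$ bends upward at $x_i$. Then $D(x_i)\le b-b'=-r$, so $x_i$ minimizes $D$. Hence $D$ does not bend downward there, and $S_\theta$ bends upward. Downward bends are symmetric.\qed

\emph{Proof of Lemma \ref{lem:cov}.}

Since $\rho_j^\pm\le e^{2\omega}$, all factors in $Z_t$ are positive. Let $W=Q(z^tf_0^{-t})$ and $\Delta'=\{0<y_1<\dots<y_N<1\}$. Define $Y_t:\Delta\to\Delta'$ by
$$Y_t(x)_i=Q(z^tf_0^{-t}\one_{[0,x_i]})/W.$$
This map is locally Lipschitz. We compute its Jacobian at a point of differentiability lying in one of the open sets of the rule.

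Let $q=f_0^{-t}\,dQ/dx$. Let $\tau_1,\dots,\tau_{k-1}$ be the observations separating the blocks, let $z_{(j)}$ be the height on $B_j$, and let $w_j=z_{(j)}^t\int_{B_j}q$. Locally, the function $z$ depends on the sample only through $\tau$. An observation $x_i$ inside $B_j$ therefore affects only the coordinate $Y_t(x)_i$, and contributes the factor $z_{(j)}^tq(x_i)/W$ to the determinant.

The remaining coordinates of $Y_t$ are the partial sums of the vector $w/W$. Their Jacobian with respect to $\tau$ is $W^{-k}\det[\partial w/\partial\tau,\,w]$. To see this, note that column operations turn the latter expression into $\det[\partial(w/W)/\partial\tau,\,w/W]$, and that the rows of this matrix sum to $(0,\dots,0,1)$. The only nonzero entries of $\partial w/\partial\tau$ are
$$\frac{\partial w_j}{\partial\tau_j}=z_{(j)}^tq(\tau_j)(1-t\kappa_j\rho_j^+)=:A_j^+,\qquad
\frac{\partial w_j}{\partial\tau_{j-1}}=-z_{(j)}^tq(\tau_{j-1})(1-t\kappa_j\rho_j^-)=:-A_j^-.$$
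Expanding along the last column,
$$\det[\partial w/\partial\tau,\,w]=\sum_{\nu=1}^kw_\nu\prod_{j<\nu}A_j^+\prod_{j>\nu}A_j^-.$$
Each term contains every $q(\tau_j)$ once and every $z_{(j)}^t$ once. Collecting the factors gives
$$\det DY_t(x)=Z_t\prod_{i=1}^N\frac{dQ}{dx}(x_i),\qquad\text{so}\qquad\E Z_t=N!\int_\Delta\det DY_t\,dx.$$

We evaluate the integral with the degree formula \cite[Chapter 5]{fg}. It states that if $Y$ is Lipschitz near the closure of a bounded open set $U$, and $\chi$ is continuous with compact support disjoint from $Y(\partial U)$, then
$$\int_U\chi(Y)\det DY\,dx=\int\chi(y)\deg(Y,U,y)\,dy.$$
Take $\chi$ with compact support in $\Delta'$. For $s$ between $0$ and $t$, each spacing of $Y_s(x)$ is within a constant factor of the corresponding spacing of $x$, because $z$ and $f_0$ are bounded above and below. So all preimages $Y_s^{-1}(\operatorname{supp}\chi)$ lie in one open set $U$ with compact closure in $\Delta$. The map $Y_0$ applies the distribution function of $Q$ to each coordinate, and has degree one. By homotopy invariance, so does $Y_t$. Thus $\int_\Delta\chi(Y_t)\det DY_t=\int\chi$. Letting $\chi$ increase to $1$ on $\Delta'$ gives $\int_\Delta\det DY_t=1/N!$.\qed

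\emph{Proof of Theorem \ref{thm:df}.}

We first bound the heights $z_0,\dots,z_n$ of the FDE. Let $A$ be the maximal run of segments that contains $I_i$ and on which $z\ge z_i$, and let $k_A$ be its number of segments. The string bends upward at the left end of $A$ and downward at the right end, unless these are ends of $G$. Hence $nz_i|A|\le k_A$. For the maximal run on which $z\le z_i$, the same reasoning gives $nz_i|A|\ge k_A/2$. Since $\ell P(A)/|A|\in[e^{-\omega},e^\omega]$,
$$|\log(\ell z_i)|\le\omega+\log2+M_i,\qquad M_i=\max_{\text{runs }A\supset I_i}\Big|\log\frac{nP(A)}{k_A}\Big|.$$
Represent $P(I_i)$ as $U_i/\sum_jU_j$ with independent standard exponentials $U_j$. The average of the $U_j$ over a run containing $i$ lies between an average starting at $i$ and an average ending at $i-1$. By Chernoff's bound, for $y\ge1$,
$$\bP\Big(\sup_k\Big|\log\frac{U_1+\dots+U_k}k\Big|>y\Big)\le2\sum_{k\ge1}e^{-k\Psi(-y)}\le Ce^{-y}.$$
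Therefore $\E M_i^2\le C$. Since also $\E P(I_i)^2\le2/n^2$, Cauchy--Schwarz gives
\begin{equation}\label{bdry}
\E\big|P(\hat g)-\tfrac12(\hat g(0)+\hat g(\ell))\big|\le C(1+\omega).
\end{equation}

Now apply Lemma \ref{lem:cov} to the FDE truncated to $[1/D,D]$, which is a regular rule by Lemma \ref{lem:string}. The derivative of $Z_t$ is bounded near $t=0$, so we may differentiate under the expectation. The terms in $g_0$ contribute $\E[-\sum_ig_0(x_i)+(n+1)P(g_0)-P(g_0)]=0$. What remains is
$$\E\Big[\sum_{i=0}^n\log z_i-(n+1)P(\log z)\Big]=\E\sum_\nu P(B_\nu)\Big(\sum_{j<\nu}\kappa_j\rho_j^++\sum_{j>\nu}\kappa_j\rho_j^-\Big),$$
with $\rho_j^\pm$ evaluated at $t=0$. Let $D\to\infty$. By dominated convergence, the identity holds for the FDE itself, with all $\kappa_j=1$. Exchanging the sums on the right gives the sum over $\tau$ in \eqref{exact}. On the left,
$$\sum_{i=0}^n\log z_i=\sum_{i=1}^n\bar g(x_i)+\tfrac12(\hat g(0)+\hat g(\ell)).$$
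Together with \eqref{mid}, this proves \eqref{exact}.

Finally, $|\log\rho_j^\pm|\le\min(v_{B_j},\omega)$, so $-v_{B_j}\le\rho_j^\pm-1\le v_{B_j}e^\omega$. For each $\nu$ there are $K-1$ such terms, and $\sum_jv_{B_j}\le V$. This and \eqref{bdry} give the remaining claims.\qed

\subsection{Proofs from Section \ref{sec:oracle}}\label{app:oracle}

\emph{Proof of Theorem \ref{thm:unif}.}

Insert a node wherever the cumulative variation of $g_0$ along an edge first exceeds a positive integer. This does not change the FDE. There are now at most $m$ edges, and $g_0$ has variation at most $1$ on the interior of each. A \emph{piece} is a maximal interval of constancy of $\hat f_\lambda$ inside one edge. Let $k_e$ be the number of pieces on $e$ and let $K'=\sum_ek_e$. Then $K\le K'\le K+2m$.

Write $\phi=\hat g-g_0$ and $\bar\phi=\bar g-g_0$, and set
$$O=\sum_i\bar\phi(x_i)-nP(\phi),\qquad M=nP(\phi^2),\qquad t=c_0\epsilon/L^2.$$
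The small constant $c_0$ is chosen last. By \eqref{mid}, the left side of \eqref{unif} is $|O-K|$. Since $P(e^\phi)=1$, we have $R=nP(\Psi(\phi))$. Each of Steps 1 to 4 uses one event of probability at least $1-\delta/4$, and none of these events depends on $\lambda$.

\emph{Step 1: the range of the FDE.} Suppose that $\hat f_\lambda$ is not constant, and let $A$ be the set where it takes its minimum $z_{\min}$. Raising all minimal coordinates in \eqref{qp} cannot decrease the objective, so
\begin{equation}\label{minset}
n|A|z_{\min}\ge\#\{\text{observations interior to }A\}+a\cdot\#\{\text{jumps on the boundary of }A\}.
\end{equation}
Since $G$ is connected, the right side is at least $a$. It follows that every $\lambda>1$ gives the constant estimate, so we may assume $\lambda\le2$. It also follows that in all cases
$$\hat f_\lambda\ge\frac1{2n|G|}\ge z_-:=\frac{\inf f_0}{2n}.$$
Similarly, the maximum is attained on a segment adjacent to an observation. Otherwise, lowering all maximal coordinates would decrease \eqref{qp}.

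Let $\eta=\delta/(8n(n+m))$. With probability at least $1-2\eta n(n+m)=1-\delta/4$, every segment adjacent to an observation has $P(I)\ge\eta$. Since $z_I\le1/|I|$, we then have $\hat f_\lambda\le z_+:=\sup f_0/\eta$. Using $y^2\le(2+|y|)\Psi(y)$, we conclude that
\begin{equation}\label{range}
|\phi|\le CL,\qquad M\le CLR.
\end{equation}

\emph{Step 2: one edge.} Condition on the number of observations on each edge. Fix an edge $e$ with $N\ge1$ observations, and let $Q=P(\cdot\mid e)$. Put $\zeta=\eta e^{-\omega}/(16n)$, and let $\Theta$ be the set of points of $(\zeta\mathbb Z)^3$ in $[0,4n]\times[-4n,4n]^2$. Then $\log|\Theta|\le CL$.

For $\theta\in\Theta$, apply Lemma \ref{lem:cov}, with oscillation at most $1$, to $S_\theta'/n$ truncated to $[z_-/4,4z_+]$. By Markov's inequality, with probability at least $1-\delta/4$ we have $\log Z_{s}\le CL$ for $s=\pm t$, all $\theta\in\Theta$ and all edges.

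Suppose that no truncation occurs at $\theta$. Let $k_\theta$ be the number of pieces and let $\phi_\theta=\log(z/f_0)$, so that $|\phi_\theta|\le CL$. In the notation of the proof of Lemma \ref{lem:cov}, $Z_s$ is an average, with weights $w_\nu/W$, of the quantities
$$W^{-N}\exp\Big\{s\Big(\sum_{i=0}^N\log z_i-\log z_{(\nu)}-\sum_{i=1}^Ng_0(x_i)\Big)\Big\}\prod_{j<\nu}(1-s\rho_j^+)\prod_{j>\nu}(1-s\rho_j^-).$$
We bound the three factors from below.
\begin{itemize}
\item Since $|s\phi_\theta|\le1$, we have $\log W\le sQ(\phi_\theta)+t^2Q(\phi_\theta^2)$.
\item The inner bracket is within $CL$ of $\sum_i\bar\phi_\theta(x_i)$.
\item Since $|\log\rho_j^\pm|\le2v_{B_j}$ and $\sum_jv_{B_j}\le1$, the logarithm of the product is at least $-sk_\theta-Ct-Ct^2k_\theta$.
\end{itemize}
Using both signs of $s$, we obtain
\begin{equation}\label{edge}
\Big|\sum_{x_i\in e}\bar\phi_\theta(x_i)-NQ(\phi_\theta)-k_\theta\Big|\le Ct\big(k_\theta+NQ(\phi_\theta^2)\big)+CL/t.
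\end{equation}

We transfer this bound to the FDE, whose parameter on $e$ is some $(b,\alpha,\beta)$. Round $\alpha$ and $\beta$ to the grid. Choose grid values $b^+\in[b+\zeta,b+2\zeta]$ and $b^-\in[b-2\zeta,b-\zeta]\cap[0,\infty)$, taking $b^-=0$ if $b<\zeta$. This defines $\theta^\pm\in\Theta$. By Lemma \ref{lem:string}(iii), the heights at $\theta^\pm$ differ from those of the FDE by at most $4\zeta\sup f_0/(n\eta)=z_-/(2n)$. Hence no truncation occurs, and $|\phi_{\theta^\pm}-\phi|\le1/n$ on every segment. Moreover,
$$k_{\theta^+}\le k_e\le k_{\theta^-}+2.$$
This also follows from Lemma \ref{lem:string}(iii), except for the second inequality when $b<\zeta$. In that case the $N-1$ interior slopes at $\theta^-$ are reciprocals of spacings and are almost surely distinct, while $k_e\le N+1$.

Now use the upper bound in \eqref{edge} at $\theta^+$ and the lower bound at $\theta^-$. This shows that \eqref{edge} holds with $\phi$ and $k_e$ in place of $\phi_\theta$ and $k_\theta$, for every $\lambda$. It holds trivially if $N=0$.

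\emph{Step 3: summing over edges.} Consider an open interval $B$ inside an edge, whose endpoints are observations or nodes. Let $N_B$ be the number of observations in it, let $u_B=nP(B)$, and let $\psi_B=(g_0-P(g_0\mid B))\one_B$. Apply Bernstein's inequality conditionally on the endpoints, and take a union bound over the at most $(n+2m)^2$ choices. With probability at least $1-\delta/4$, all such $B$ satisfy
\begin{equation}\label{bern}
|N_B-u_B|\le C\big(\sqrt{Lu_B}+L\big),\qquad\Big|\sum_i\psi_B(x_i)\Big|\le C\Big(\sqrt{LnP(\psi_B^2)}+Lv_B\Big).
\end{equation}
Taking $B=e$ and using \eqref{range}, we get
$$|(N-u_e)Q(\phi)|\le tu_eQ(\phi^2)+CL/t,\qquad NQ(\phi^2)\le2u_eQ(\phi^2)+CL^3.$$
Summing \eqref{edge} over the edges therefore gives
\begin{equation}\label{sum}
|O-K'|\le Ct(K'+M)+CmL/t.
\end{equation}

\emph{Step 4: the number of pieces.} We show that
\begin{equation}\label{pieces}
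K'\le CL^2R+CmL/t.
\end{equation}
Let $A_1$ be a large universal constant.

First suppose that $b\ge A_1L$. For a piece $B$, let $\phi_B=P(\phi\mid B)$, so that $\phi=\phi_B-\psi_B$ on $B$. Let $M_B=u_B\phi_B^2+nP(\psi_B^2)$ and $R_B=nP(\Psi(\phi)\one_B)$ be its contributions to $M$ and $R$. Let $n_B$ be $N_B$ plus one half for each endpoint that is an observation. By \eqref{bern}, the contribution of $B$ to $O$ is at most
$$(n_B-u_B)\phi_B+C\sqrt{LM_B}+CLv_B.$$
We bound the first term in three cases.
\begin{itemize}
\item If $B$ touches a node, it is at most $C\sqrt{LM_B}+CL^2$. There are at most $2m$ such pieces.
\item If $u_B\ge L$ or $\phi_B\le0$, it is at most $C\sqrt{Lu_B}\,|\phi_B|\le C\sqrt{LM_B}$.
\item Otherwise $\phi_B>0$ and $n_B\le CL<2b$. By \eqref{kkt}, the mass $\mu=n\int_B\hat f_\lambda$ is one of $n_B-2b$, $n_B$, $n_B+2b$. It is positive, so $\mu\ge n_B$. With $y=\log(\mu/u_B)$, Jensen's inequality gives $\phi_B\le y\le CL$ and $u_B\Psi(y)\le R_B$. Hence
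$$(n_B-u_B)\phi_B\le u_B\,y(e^y-1)\le(2+y)u_B\Psi(y)\le CLR_B.$$
\end{itemize}
Summing over the pieces and using \eqref{range},
$$O\le C\sqrt{LK'M}+CLR+CmL^2\le K'/4+CL^2R+CmL^2.$$
Combined with the lower bound on $O$ in \eqref{sum}, this gives \eqref{pieces}.

Now suppose that $b<A_1L$. We show that the loss is then large. Let $u=(A_2L)^2$, with $A_2$ large compared with $A_1$, and let $A_3$ be another large constant. If $n/u\le A_3(m+L)$, then \eqref{pieces} follows from $K'\le n+m$.

Otherwise, fix $D\ge n/u-m\ge n/(2u)$ disjoint intervals, each inside an edge and of probability $u/n$. For a sample of Poisson$(n)$ size, their counts are independent. By the central limit theorem, each differs from $u$ by at least $\sqrt u$ with probability at least $1/4$. So at least $D/8$ of them do, except with probability $e^{-cD}$. Conditioning on the sample size being $n$ multiplies this probability by at most $e\sqrt n$, which leaves it below $\delta/4$.

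The string of Lemma \ref{lem:string}(i) is increasing, so it stays within $a$ of the counting function of the edge. The mass $\mu$ of $n\hat f_\lambda$ on an interval is therefore within $2a\le\sqrt u/2$ of the count. On each of the $D/8$ intervals we thus have $|\mu-u|\ge\sqrt u/2$. By Jensen's inequality, its contribution to $R$ is at least
$$\mu-u-u\log(\mu/u)\ge(\sqrt\mu-\sqrt u)^2\ge\tfrac1{25}.$$
Hence $n\le CL^2R$, and \eqref{pieces} again follows from $K'\le n+m$.

\emph{Step 5: conclusion.} Substituting \eqref{range} and \eqref{pieces} into \eqref{sum} gives $|O-K|\le CtL^2R+CmL/t$, where $C$ does not depend on $c_0$. Choosing $c_0$ small proves \eqref{unif}. Inequality \eqref{Kbound} follows from \eqref{pieces}.\qed

\emph{Proof of Corollary \ref{cor:oracle}.}

Apply \eqref{unif} with $\epsilon/3$ at $\hat\lambda$ and at any $\lambda\in\Lambda$. This gives the oracle inequality, because $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. From now on take $\delta=1/n$, so that $L=O(\log n)$.

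(i) Theorem 4.7 of \cite{bs} provides penalties $\lambda_n$, depending on $f_0$ and the sample, for which the squared Hellinger distance $h^2(\hat f_{\lambda_n},f_0)$ is $O_P(n^{-2/3})$. The penalties constructed there satisfy $\lambda_n\ge n^{-2/3}$. It suffices to bound $\KL$ by a multiple of $h^2$ at $\lambda_n$.

By \eqref{bern}, every piece has $N_B\ge u_B/2-CL$. Suppose that the estimate is not constant, and that the set $A$ in \eqref{minset} has $J\ge1$ boundary jumps. Then $A$ consists of at most $J+m$ pieces, so for large $n$
$$n|A|z_{\min}\ge nP(A)/2-CL(J+m)+n^{1/3}J\ge nP(A)/2.$$
Thus $\hat f_{\lambda_n}\ge\frac12\inf f_0$, which also holds for the constant estimate. On $y\ge-\omega-\log2$, the function $\Psi(y)$ is at most a multiple of $(e^{y/2}-1)^2$, with the multiple depending only on $\omega$. This gives the required bound.

(ii) On some interval, $\sqrt{f_0}$ has derivative bounded away from zero. The estimate has at most $K+1$ pieces there, so $R\ge2nh^2\ge c_1n/K^2$ for some $c_1=c_1(f_0)>0$. Combined with \eqref{Kbound}, this gives $\inf_\lambda R(\lambda)\ge n^{1/4}$ with probability tending to one. Now take $\epsilon=1/\log n$ in the oracle inequality.\qed

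\subsection{Proofs from Section \ref{sec:aic}}

\emph{Proof of Proposition \ref{prop:limit}.}

We use two standard devices: the decomposition of a total variation problem into level sets \cite{chambolle}, and the recursion for the ground state of a chain in a random field \cite{dvp}.

Index by $j$ the segments that lie between two observations. Differences $\nabla$ and total variations of sequences are taken within edges. Put
$$u_j=nP(I_j),\qquad\xi_j=\log\frac{P(I_j)}{|I_j|},\qquad r_j=z_je^{-\xi_j}.$$
Since $\xi_j$ lies between the infimum and supremum of $g_0$ on $I_j$, we have $\TV(\xi)\le V$. On each edge, the $u_j$ can be represented as independent standard exponentials $U_j$ multiplied by a common factor that tends to one in probability.

By \eqref{range}, and because the largest value of $nP(I)$ is $O_P(\log n)$, the segments touching nodes are negligible. Replacing $g_0$ by $\xi_j$ on $I_j$ changes $R$ by at most $V\max_ju_j$. Hence, uniformly in $\lambda$,
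\begin{equation}\label{reduce}
R=-\sum_ju_j\log r_j+o_P(n),\qquad T=\TV(\log r)+o_P(n).
\end{equation}
By \eqref{kkt},
\begin{equation}\label{ur}
u_jr_j=1+b(\sigma_{j+1}-\sigma_j)\in[1-d,1+d].
\end{equation}

\emph{Step 1: a binary problem.} For $s>0$, $d\in[0,1]$ and a sequence $\chi$ of zeros and ones, define
$$\mathcal E(\chi)=\sum_j(1-su_j)\chi_j-\frac d2\TV(\chi),\qquad e_n(s,d)=\frac1n\max_\chi\mathcal E(\chi).$$
With $y=1/s$, we claim that $e_n$ converges in probability to
\begin{equation}\label{energy}
e(s,d)=1-s+s\,w(y),\qquad w(y)=\frac{e^{-(1+d)y}}{1-d\,ye^{-y}}.
\end{equation}
It suffices to treat one edge, with $U_j$ in place of $u_j$. Put $X_j=1-sU_j$. Let $A_j$ and $B_j$ be the best values over $\chi_1,\dots,\chi_j$, including the penalty for passing to $\chi_{j+1}=0$ and to $\chi_{j+1}=1$ respectively. Then
$$A_j=\max(A_{j-1},B_{j-1}+X_j-b),\qquad B_j=\max(A_{j-1}-b,B_{j-1}+X_j).$$
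So $Y_j=B_j-A_j+b$ is $Y_{j-1}+X_j$ truncated to $[0,d]$, and
$$B_j-B_{j-1}=X_j+(sU_j-1-Y_{j-1})_+.$$
Let $\mu_j=\E e^{-yY_j}$. The last display has mean $1-s+se^{-y}\mu_{j-1}$. For $0\le v<d\le1$ we have $\bP(Y_j\le v)=\mu_{j-1}e^{-y(1-v)}$. Therefore
$$\mu_j=e^{-yd}+\int_0^dye^{-yv}\,\bP(Y_j\le v)\,\mathrm dv=e^{-yd}+d\,ye^{-y}\mu_{j-1}.$$
This recursion is a contraction, and its fixed point gives \eqref{energy} for the limiting mean. The Efron--Stein inequality bounds the variance of the maximum by $O(n)$, which proves the claim. The functions $e_n$ are convex, so the convergence is locally uniform on $(0,\infty)\times(0,1)$.

\emph{Step 2: the level sets of $r$ are nearly optimal.} By \eqref{ur} and summation by parts, every $\chi$ satisfies
$$\mathcal E(\chi)=\sum_ju_j(r_j-s)\chi_j-b\sum_j\big(|\nabla\chi_j|-\sigma_j\nabla\chi_j\big)+O(|E|),$$
where $\nabla\chi_j=\chi_j-\chi_{j-1}$. The first sum is maximized by $\chi_j^s=\one\{r_j>s\}$, and the second sum is nonnegative. Hence
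$$\mathcal E(\chi^s)\ge ne_n(s,d)-D(s)-O(|E|),\qquad D(s)=b\sum_j\big(|\nabla\chi^s_j|-\sigma_j\nabla\chi^s_j\big).$$
Since $\sigma_j\nabla\log z_j=|\nabla\log z_j|$,
$$\int_0^\infty D(s)\frac{\mathrm ds}s=b\sum_j\big(|\nabla\log r_j|-\sigma_j\nabla\log r_j\big)\le2b\TV(\xi)\le V.$$

\emph{Step 3: passing to the limit.} By taking subsequences, we may assume that the convergence in Step 1, the reduction \eqref{reduce} and the laws of large numbers used below hold almost surely. To prove uniformity, it is then enough to fix an outcome and a sequence $d_n\to d\in[0,d_1]$.

If $d=0$, then $\log r_j+\log u_j\to0$ uniformly by \eqref{ur}. So \eqref{reduce} gives
$$\frac Rn\to\E[U_1\log U_1]=1-\gamma=\cK(0),\qquad\frac T{2n}\to\tfrac12\E|\log(U_1/U_2)|=\log2=\cT(0).$$

Let $d>0$. Along a further subsequence, $D(s)/n\to0$ for almost every $s$. The quantity $\mathcal E(\chi^s)/n$, with $\chi^s$ held fixed, is an affine function of the two parameters. It lies below $e_n$ everywhere, and is within $o(1)$ of it at $(s,d_n)$. Since $e$ is differentiable, the slopes converge:
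$$\frac1n\sum_ju_j\chi_j^s\to-\partial_se(s,d),\qquad\frac{\TV(\chi^s)}{2n}\to-\partial_de(s,d).$$
We integrate these limits using
$$-\log r_j=\int_0^\infty(\one\{s<1\}-\chi_j^s)\frac{\mathrm ds}s,\qquad\TV(\log r)=\int_0^\infty\TV(\chi^s)\frac{\mathrm ds}s.$$
On $|\log s|\le H$, bounded convergence applies. The remaining range contributes at most $n^{-1}\sum_j(2+u_j)(|\log r_j|-H)_+$. By \eqref{ur}, $|\log r_j|\le|\log u_j|+|\log(1-d_1)|$, so the law of large numbers makes this contribution small for large $H$. After an integration by parts in the first integral, we obtain
\begin{align*}
\frac Rn&\to\int_0^\infty\big(\one\{s<1\}+\partial_se\big)\frac{\mathrm ds}s=\int_0^\infty\big(w(y)-(1-y)_+\big)\frac{\mathrm dy}y,\\
\frac T{2n}&\to-\int_0^\infty\partial_de\,\frac{\mathrm ds}s=\int_0^\infty\Big(w(y)-\frac{e^{-(2+d)y}}{(1-d\,ye^{-y})^2}\Big)\frac{\mathrm dy}y.
\end{align*}
Expand in powers of $d\,ye^{-y}$, and use
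$$\int_0^\infty\big(e^{-py}-(1-y)_+\big)\frac{\mathrm dy}y=1-\gamma-\log p,\qquad\int_0^\infty y^{k-1}e^{-py}\,\mathrm dy=\frac{(k-1)!}{p^k}.$$
The two limits become $\cK(d)$ and $\cK(d)+\cH(d)$.\qed

\emph{Proof of Theorem \ref{thm:fail}.}

We need three elementary facts about the limit functions. First, each term of the series in $\cH$ increases with $d$. Keeping only the first term,
$$\cH'(d)\le\frac1{2+d}-\frac6{(3+d)^2}<0\quad\text{on }[0,1].$$
Second, $(k+1)(k-1)!/(k+2)^k\le1/4$ for $k\ge2$, so
$$\cH(0.2)\ge\gamma-1+\log2.2-0.125-0.0125>0.22.$$
Third,
$$\cT(d)=\log\frac{2+d}{1+d}-\sum_{k\ge1}(k-1)!\,d^k\Big[\frac{k+1}{(k+2+d)^k}-\frac1{(k+1+d)^k}\Big].$$
Every bracket is positive, because $(1+\frac1{k+1})^k<k+1$. Keeping two terms gives $\cT(0.95)\le0.414-0.158-0.052<0.21$.

Let $\mathcal A(\lambda)=n^{-1}(\AIC(\lambda)+\sum_ig_0(x_i))$. Theorem \ref{thm:unif}, with $\epsilon=n^{-1/2}$ and $\delta=1/n$, shows that uniformly in $\lambda$
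$$\mathcal A(\lambda)=(1+o_P(1))\frac Rn-\frac T{2n}+o_P(1).$$
For $d\le0.95$, Proposition \ref{prop:limit} turns this into $\mathcal A=-\cH(d)+o_P(1)$.

For $d\ge0.95$, we use that $T\le\TV(\hat g)$ and that $\TV(\hat g)$ is nonincreasing in $\lambda$. The latter follows by adding the optimality inequalities for two penalties. At $d=0.95$, the quantities $\TV(\hat g)$ and $T$ differ only by the jumps at nodes, which total $O_P(\log n)$ by \eqref{range}. Hence $\mathcal A\ge-0.21-o_P(1)$ uniformly on $d\ge0.95$.

Put $d_0=2a_0-1\le0.2$. Candidates near $\inf\Lambda_n$ achieve $\mathcal A=-\cH(d_0)+o_P(1)$, and $-\cH(d_0)<-0.22$. So with probability tending to one, the minimizer has $d\le0.95$. Since $-\cH$ is strictly increasing, $2n\tilde\lambda-1\to d_0$ in probability. By Proposition \ref{prop:limit}, the loss converges to
$$\cK(d_0)\ge1-\gamma-\log(1+d_0)+\frac{d_0}{2+d_0}>0.33.$$
The last step holds because the middle expression decreases in $d_0$ and exceeds $0.331$ at $d_0=0.2$.\qed

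\end{document}
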